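\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dSR}{d_{\mathrm{SR}}}
\newcommand{\gH}{\nabla_{\!H}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bfm}{\mathbf m}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title[The Zero-Noise Limit of Sub-Riemannian Schr\"odinger Bridges]{A Short Proof of the Zero-Noise Limit of Schr\"odinger Bridges over Sub-Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adu, Elamvazhuthi and Gharesifard proved that Schr\"odinger bridges driven by horizontal noise converge, along subsequences, to minimizers of the sub-Riemannian optimal transport problem as the noise vanishes. We give a short proof of their theorem. It constructs one nearly optimal curve of densities that is feasible at every noise level. Most of the mass travels as finitely many smooth bumps under open-loop controls, and the rest follows diffusion bridges of fixed noise intensity. The argument needs no small-time heat kernel asymptotics, no Schr\"odinger system and no tightness on path space. It treats compactly supported and sub-Gaussian marginals together, and shows that the Gaussian heat kernel bounds assumed in the second case can be dropped.
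\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Steering an ensemble of underactuated systems between two prescribed distributions becomes a smoother problem when a little noise is added to the controls. Is the deterministic optimum recovered when the noise is removed? The data are probability measures $\mu_0,\mu_f$ on $\R^d$ with densities $\rho_0,\rho_f$, and a map $g:\R^d\to\R^{d\times m}$ with columns $g_1,\dots,g_m$. The deterministic problem is to minimize $\E\int_0^1\frac12|u(t,x_t)|^2dt$ subject to
\begin{equation}\label{eq:det}
\dot x_t=g(x_t)u(t,x_t),\qquad x_{t=0}\sim\mu_0,\qquad x_{t=1}\sim\mu_f .
\end{equation}
The associated sub-Riemannian distance is
\[
\dSR(x,y):=\inf\Big\{\int_0^1|h_t|\,dt:\ \dot z_t=g(z_t)h_t,\ z_0=x,\ z_1=y\Big\},
\]
and the static problem, posed over the set $\Pi(\mu_0,\mu_f)$ of couplings, is
\begin{equation}\label{eq:static}
\mathcal W:=\inf_{\gamma\in\Pi(\mu_0,\mu_f)}\int\tfrac12\dSR^2\,d\gamma .
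\end{equation}
In~\cite{AEG}, Adu, Elamvazhuthi and Gharesifard keep the cost and the marginals and replace the dynamics by
\begin{equation}\label{eq:sde}
dX_t=\big(b_\epsilon(X_t)+g(X_t)u(t,X_t)\big)dt+\sqrt\epsilon\,g(X_t)\,dW_t,
\qquad b_\epsilon:=\frac\epsilon2\sum_{i=1}^m\nabla_{g_i}g_i .
\end{equation}
This is a Schr\"odinger bridge problem for a degenerate diffusion. Their main result~\cite[Theorem~4.1]{AEG} says that, as $\epsilon\downarrow0$, the optimal values converge to the deterministic value and the Eulerian minimizers converge along subsequences to deterministic minimizers.

The proof in~\cite{AEG} first identifies the minimizer through the Schr\"odinger system and duality. It obtains compactness on path space by two chaining arguments, one for each class of marginals. It then derives convergence of the values from the locally uniform Varadhan--L\'eandre asymptotics of the heat kernel~\cite{NS} and the convergence theorem for static entropic transport~\cite{Nutz}. For marginals with unbounded support, it also assumes global two-sided Gaussian bounds on the kernel.

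Our proof starts from the fact that the Fokker--Planck equation is affine in $\epsilon$. If one curve of measures solves it for two values of $\epsilon$, then the same curve solves it for every $\epsilon$, with a control of the form $v+\epsilon w$. It is therefore enough to find such a curve from $\mu_0$ to $\mu_f$ for which $v$ is nearly optimal. A smooth bump carried by an open-loop control is a curve of this kind, and a greedy selection of bumps moves almost all the mass at almost optimal cost. The remaining mass is moved by bridges of a reversible diffusion. Read forward and backward in time, these bridges solve the equation for $\epsilon=1$ and $\epsilon=-1$, and they are cheap because they carry little mass. Compactness follows by testing the equation against a cutoff function.

Besides textbook analysis and stochastic calculus, we quote three classical results: the Chow--Rashevskii theorem, the existence of a continuous heat kernel under H\"ormander's condition, and the superposition principle. They are stated as (F1)--(F3) below. None concerns small noise, and~\cite{AEG} relies on them as well. No result of~\cite{AEG} is used in the proof.

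The Euclidean zero-noise limit is due to Mikami~\cite{Mikami}, and L\'eonard~\cite{Leo} developed a general approach through large deviations. The curves described above are, in essence, those with finite integrated Fisher information, a quantity whose role in the Schr\"odinger problem is well known~\cite{CGP}. The closest earlier arguments are those of~\cite{BM,MTV}, which produce such curves by running the heat flow from each point of a given curve. That construction rests on geodesic semiconvexity of the entropy, which already fails in the Heisenberg group~\cite{Juillet}. The decomposition into bumps and a small remainder takes its place here. We also use F\"ollmer's entropic approach to time reversal~\cite{Follmer} (see also~\cite{CCGL}) and the block approximation of couplings from~\cite{CDPS}. Other borrowed steps are credited where they occur.

Section~\ref{sec:bridge} contains the hypotheses and two estimates for diffusions. Section~\ref{sec:euler} treats the Eulerian problem and the transport of a small mass. Section~\ref{sec:limit} proves the limit theorem. Section~\ref{sec:example} gives an example in which the Gaussian bounds fail.

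\section{Schr\"odinger Bridge Formulation}\label{sec:bridge}

Fix $x_0\in\R^d$ and put $q:=\dSR(x_0,\cdot)$. Three hypotheses are in force throughout.

\begin{assumption}\label{ass:dens}
The densities $\rho_0,\rho_f$ are nonnegative, bounded and lower semicontinuous, and $\int e^{Nq}(\rho_0+\rho_f)\,dx<\infty$ for every $N>0$.
\end{assumption}

\begin{assumption}\label{ass:g}
Each $g_i$ is smooth and its derivatives of every positive order are bounded. In particular, $g$ is Lipschitz and $|g(x)|\le C(1+|x|)$.
\end{assumption}

\begin{assumption}\label{ass:H}
The fields $g_1,\dots,g_m$ and their iterated brackets span $\R^d$ at each point.
\end{assumption}

The letter $C$ denotes positive constants that depend only on the data. By Gr\"onwall's inequality, a solution of $\dot z=g(z)h$ satisfies
\begin{equation}\label{eq:growth}
1+|z_t|\le(1+|z_s|)\,e^{C\|h\|_{L^1}},\qquad s,t\in[0,1].
\end{equation}

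Assumptions~\ref{ass:g} and~\ref{ass:H} are those of~\cite{AEG}. The densities there are continuous, and either have compact support or satisfy, among other conditions, $\rho_i\le C_ie^{-a_iq^2}$ with $a_i>0$. Both cases fall under Assumption~\ref{ass:dens}. In the first, $q$ is bounded on the supports by (F1) below. In the second, \eqref{eq:growth} gives $1+|x|\le Ce^{Cq(x)}$, so $e^{Nq-a_iq^2}$ is bounded by a multiple of $(1+|x|)^{-d-1}$.

Let $\Omega:=C([0,1];\R^d)$ and $Q:=(0,1)\times\R^d$. For $\epsilon>0$, let $\mathrm R^\epsilon$ be the law of~\eqref{eq:sde} with $u=0$ and $X_0\sim\mu_0$. With $\KL$ denoting relative entropy, the Schr\"odinger bridge problem is
\begin{equation}\label{eq:sbp}
\inf\big\{\KL(\mathrm P\|\mathrm R^\epsilon):\ \mathrm P\in\mathcal P(\Omega),\ X_0\sim\mu_0\text{ and }X_1\sim\mu_f\text{ under }\mathrm P\big\}.
\end{equation}
We write
\[
\gH f:=g^\top\nabla f,\qquad
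\cL f:=\frac12\sum_{i=1}^m(g_i\cdot\nabla)^2f,\qquad
\Delta_Hf:=\frac12\operatorname{div}(g\gH f).
\]
The generator of $\mathrm R^\epsilon$ is $\epsilon\cL$. The operator $\Delta_H$ is symmetric for Lebesgue measure, and
\[
\Delta_H=\cL+\zeta\cdot\gH,\qquad\text{where }\zeta:=\tfrac12(\operatorname{div}g_i)_{i\le m}\text{ is bounded.}
\]
It generates the diffusion $dX_t=c(X_t)dt+g(X_t)dW_t$, whose drift $c:=b_1+g\zeta$ is smooth with linear growth. Let $\mathrm S^x$ be the law of this diffusion started at $x$.

We also need cutoffs, built from the usual Lyapunov function $\lambda(x):=\log(1+|x|^2)$ (compare~\cite{BRS,AEG}). Choose a smooth nonincreasing $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and set $\theta_R:=\theta(\lambda/R)\in C_c^\infty(\R^d)$. By Assumption~\ref{ass:g}, $\gH\lambda$ and $\cL\lambda$ are bounded. The chain rule then gives
\begin{equation}\label{eq:cutoff}
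\|\gH\theta_R\|_\infty+\|\cL\theta_R\|_\infty\le C/R,\qquad R\ge1 .
\end{equation}

The first two quoted results are the following.

\smallskip
\noindent\textbf{(F1)} \emph{The distance $\dSR$ is finite and continuous on $\R^d\times\R^d$.}

This is the Chow--Rashevskii theorem~\cite[Chapter~3]{ABB}. After reparametrization at constant speed, $\dSR(x,y)<r$ implies that some control with $\|h\|_\infty\le r$ steers $x$ to $y$ in unit time.

\smallskip
\noindent\textbf{(F2)} \emph{The diffusion $(\mathrm S^x)$ has a transition density $k_t(x,y)=k_t(y,x)$ that is continuous on $(0,\infty)\times\R^d\times\R^d$ and satisfies the Chapman--Kolmogorov identity.}

This is a standard consequence of H\"ormander's theorem~\cite{Hormander}. See \cite[Proposition~1.20 and Theorem~1.24]{Baudoin}, where the required cutoffs are supplied by~\eqref{eq:cutoff}. The heat semigroup $P_t$ constructed there is that of $(\mathrm S^x)$, because $P_{T-t}f(X_t)$ is a bounded martingale for $f\in C_c^\infty(\R^d)$.

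\smallskip
A crude lower bound on the kernel at time $1$ will suffice. It comes from the usual Girsanov shift along a controlled path.

\begin{proposition}\label{prop:kernel}
There is a constant $C$ such that, with $\psi:=Ce^{Cq}$,
\[
k_1(x,y)\ge e^{-\psi(x)-\psi(y)}\qquad\text{for all }x,y\in\R^d .
\]
\end{proposition}

\begin{proof}
We have $k_1(x_0,x_0)=\int k_{1/2}(x_0,z)^2dz>0$. By continuity there are $\kappa>0$ and $r\in(0,\frac14)$ such that $k_t\ge\kappa$ on $B\times B$ for $t\in[1-2r,1]$, where $B$ is the Euclidean ball of radius $r$ about $x_0$.

Fix $x$ and let $\ell:=q(x)+1$. Choose $h$ with $\|h\|_\infty\le\ell$ whose trajectory $z$ joins $x$ to $x_0$. For $\tau\in(0,1]$ let
\[
dY_t=\big(\tau c(Y_t)+g(Y_t)h_t\big)dt+\sqrt\tau\,g(Y_t)\,dW_t,\qquad Y_0=x .
\]
Since $g$ is Lipschitz and $c,g$ have linear growth, It\^o's formula gives
\[
\frac d{dt}\E|Y_t-z_t|^2\le C\ell\,\E|Y_t-z_t|^2+C\tau(1+|z_t|)^2 .
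\]
By~\eqref{eq:growth} and Gr\"onwall's inequality, $\E|Y_1-x_0|^2\le\tau e^{C_1\ell}$ with $C_1>0$ independent of $x$ and $\tau$. Take $\tau=\tau_x:=\frac12r^2e^{-C_1\ell}\le r$. Then $Y_1\in B$ with probability at least $\frac12$.

Let $Y^0$ solve the same equation with $h=0$, so that $Y^0_1$ has density $k_\tau(x,\cdot)$. The Girsanov density $Z:=\exp\big(\tau^{-1/2}\int_0^1h\cdot dW-\frac1{2\tau}\int_0^1|h|^2dt\big)$ satisfies $\E Z^2\le e^{\ell^2/\tau}$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\mathbb P(Y_1\in B)^2=\big(\E[Z\mathbf 1_B(Y^0_1)]\big)^2\le e^{\ell^2/\tau}\int_Bk_\tau(x,z)\,dz .
\]
Hence $\int_Bk_{\tau_x}(x,z)\,dz\ge\exp(-Ce^{Cq(x)})$. The claim now follows from
\[
k_1(x,y)\ge\int_B\int_Bk_{\tau_x}(x,z)\,k_{1-\tau_x-\tau_y}(z,z')\,k_{\tau_y}(y,z')\,dz\,dz',
\]
since the middle factor is at least $\kappa$.
\end{proof}

The next lemma turns finite entropy into a control of finite energy. Its proof is a classical use of the Riesz representation theorem; compare~\cite{DG,LeoG}.

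\begin{lemma}\label{lem:riesz}
Let $\mathrm R$ be the law of the diffusion with generator $\mathcal A$ and any initial distribution, where either $\mathcal A=\epsilon\cL$ with $\epsilon>0$, or $\mathcal A=\Delta_H$ and $\epsilon=1$. Let $\mathrm P\in\mathcal P(\Omega)$ have time marginals $\nu_t$ and satisfy $\KL(\mathrm P\|\mathrm R)\le H<\infty$. Put $\bnu:=dt\,\nu_t(dx)$. Then there is $u\in L^2(\bnu;\R^m)$ such that $\frac12\int|u|^2d\bnu\le\epsilon H$ and
\[
\int_Q(\partial_t\phi+\mathcal A\phi+u\cdot\gH\phi)\,d\bnu=0\qquad\text{for all }\phi\in C_c^\infty(Q).
\]
\end{lemma}

\begin{proof}
Consider the bounded functional
\[
F:=-\int_0^1\Big(\partial_t\phi+\mathcal A\phi+\frac\epsilon2|\gH\phi|^2\Big)(t,X_t)\,dt .
\]
Under $\mathrm R$, It\^o's formula gives $F=M_1-\frac12\langle M\rangle_1$ with $M=\sqrt\epsilon\int\gH\phi\cdot dW$. Thus $\E_{\mathrm R}e^F=1$, and Jensen's inequality gives $\E_{\mathrm P}F\le H$. In other words,
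\[
I(\phi):=-\int_Q(\partial_t\phi+\mathcal A\phi)\,d\bnu\le H+\frac\epsilon2\|\gH\phi\|^2_{L^2(\bnu)} .
\]
Replacing $\phi$ by $s\phi$ and optimizing over $s\in\R$ yields $|I(\phi)|\le\sqrt{2\epsilon H}\,\|\gH\phi\|_{L^2(\bnu)}$. So $\gH\phi\mapsto I(\phi)$ is a well-defined bounded linear functional on a subspace of $L^2(\bnu;\R^m)$. Let $u$ represent it on the closure of that subspace.
\end{proof}

\section{Convex Eulerian Formulation}\label{sec:euler}

A \emph{curve} is a narrowly continuous family $(\nu_t)_{t\in[0,1]}$ of finite nonnegative measures of constant mass. We identify it with the measure $\bnu=dt\,\nu_t(dx)$ on $Q$. For $\epsilon\ge0$, a pair $(\bmu,\bfm)$ is \emph{$\epsilon$-admissible} if $\bmu$ is a curve from $\mu_0$ to $\mu_f$, $\bfm=u\bmu$ with $u\in L^2(\bmu;\R^m)$, and
\begin{equation}\label{eq:FP}
\int_Q(\partial_t\phi+\epsilon\cL\phi)\,d\bmu+\int_Q\gH\phi\cdot d\bfm=0\qquad\text{for all }\phi\in C_c^\infty(Q).
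\end{equation}
For $\epsilon>0$ this is the Fokker--Planck equation of~\eqref{eq:sde}. For $\epsilon=0$ it is the continuity equation $\partial_t\bmu+\nabla\cdot(g\bfm)=0$ of~\eqref{eq:det}. With $\cJ(\bmu,\bfm):=\frac12\int_Q|u|^2d\bmu$, the Eulerian problems of~\cite{AEG} are
\begin{equation}\label{eq:V}
V_\epsilon:=\inf\big\{\cJ(\bmu,\bfm):\ (\bmu,\bfm)\text{ is $\epsilon$-admissible}\big\},\qquad\epsilon\ge0 .
\end{equation}
The symbol $\rightharpoonup$ denotes convergence against bounded continuous functions, componentwise for vector measures. The last quoted result is the superposition principle.

\smallskip
\noindent\textbf{(F3)} \emph{If $\epsilon\ge0$ and $(\bmu,u\bmu)$ is $\epsilon$-admissible, then~\eqref{eq:sde} has a weak solution with $X_t\sim\mu_t$ for every $t\in[0,1]$.}

This is~\cite[Theorem~1.1]{BRS}, stated there for the equivalent martingale problem. The hypothesis is that the coefficients are locally $\bmu$-integrable and that
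\[
\int_Q\frac{\epsilon\|gg^\top\|+|(b_\epsilon+gu)\cdot x|}{(1+|x|)^2}\,d\bmu<\infty .
\]
It holds because $g$ and $b_\epsilon$ have linear growth and $u\in L^1(\bmu)$.

\begin{theorem}\label{thm:exist}
For each $\epsilon>0$, Problem~\eqref{eq:V} has exactly one minimizer $(\bmu^*_\epsilon,\bfm^*_\epsilon)$. The curve $\bmu^*_\epsilon$ consists of the time marginals of the unique solution of~\eqref{eq:sbp}.
\end{theorem}

We first prove two lemmas, both of which serve again in Section~\ref{sec:limit}.

\begin{lemma}\label{lem:compact}
Let $\epsilon_n\to\epsilon$ in $[0,\infty)$, and let $(\bmu^n,\bfm^n)$ be $\epsilon_n$-admissible with $\cJ(\bmu^n,\bfm^n)\le E<\infty$. Then, along a subsequence, $(\bmu^n,\bfm^n)\rightharpoonup(\bmu,\bfm)$, where $(\bmu,\bfm)$ is $\epsilon$-admissible and $\cJ(\bmu,\bfm)\le\liminf_n\cJ(\bmu^n,\bfm^n)$.
\end{lemma}

\begin{proof}
For $f\in C_c^\infty(\R^d)$ and $0\le s\le t\le1$, equation~\eqref{eq:FP}, narrow continuity and the Cauchy--Schwarz inequality give
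\begin{equation}\label{eq:equi}
\Big|\int f\,d(\mu^n_t-\mu^n_s)\Big|\le\epsilon_n\|\cL f\|_\infty(t-s)+\|\gH f\|_\infty\sqrt{2E(t-s)} .
\end{equation}
Taking $f=\theta_R$ and $s=0$, and using~\eqref{eq:cutoff}, we get
\[
\mu^n_t(\lambda>2R)\le\mu_0(\lambda>R)+C(\epsilon_n+\sqrt E)/R .
\]
Hence all the $\mu^n_t$ lie in one narrowly compact set. On that set, countably many $f\in C_c^\infty(\R^d)$ induce the narrow topology. By~\eqref{eq:equi} and the Arzel\`a--Ascoli theorem, a subsequence converges at every $t$ to a curve $\bmu$ from $\mu_0$ to $\mu_f$. In particular $\bmu^n\rightharpoonup\bmu$.

Since $|\bfm^n|(A)\le\sqrt{2E\bmu^n(A)}$ for Borel $A\subset Q$, the measures $\bfm^n$ are bounded and tight. Along a further subsequence, $\bfm^n\rightharpoonup\bfm$. For $\xi\in C_c(Q;\R^m)$,
\[
\int\xi\cdot d\bfm=\lim_n\int\xi\cdot d\bfm^n\le\liminf_n\sqrt{2\cJ(\bmu^n,\bfm^n)}\ \|\xi\|_{L^2(\bmu)} .
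\]
Thus $\bfm=u\bmu$ with $u\in L^2(\bmu;\R^m)$, and the bound on $\cJ$ holds. Finally, \eqref{eq:FP} passes to the limit because its integrands are continuous and compactly supported.
\end{proof}

We now define the curves that are feasible at every noise level. Let $\alpha,\beta\ge0$ be integrable functions of equal mass. A \emph{robust interpolation} from $\alpha$ to $\beta$ is a curve $\bnu$ from $\alpha\,dx$ to $\beta\,dx$, together with $v,w\in L^2(\bnu;\R^m)$ such that, for all $\phi\in C_c^\infty(Q)$,
\begin{equation}\label{eq:robust}
\int_Q(\partial_t\phi+v\cdot\gH\phi)\,d\bnu=0
\qquad\text{and}\qquad
\int_Q(\cL\phi+w\cdot\gH\phi)\,d\bnu=0 .
\end{equation}
The fields $v$ and $w$ play the roles of Nelson's current and osmotic velocities. Let $\cT(\alpha,\beta)\in[0,\infty]$ be the infimum of $\frac12\int|v|^2d\bnu$ over all robust interpolations. The size of $w$ does not enter this cost.

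If $(\bnu,v,w)$ is a robust interpolation from $\rho_0$ to $\rho_f$, then $(\bnu,(v+\epsilon w)\bnu)$ is $\epsilon$-admissible for every $\epsilon\ge0$. Therefore
\begin{equation}\label{eq:limsup}
\limsup_{\epsilon\downarrow0}V_\epsilon\le\cT(\rho_0,\rho_f).
\end{equation}
Robust interpolations can also be added. Given two of them, put $\bnu=\bnu^1+\bnu^2$, $v\bnu=v^1\bnu^1+v^2\bnu^2$ and $w\bnu=w^1\bnu^1+w^2\bnu^2$. Then~\eqref{eq:robust} holds. Convexity gives $|v|^2\bnu\le|v^1|^2\bnu^1+|v^2|^2\bnu^2$, and likewise for $w$. Hence
\begin{equation}\label{eq:subadd}
\cT(\alpha^1+\alpha^2,\beta^1+\beta^2)\le\cT(\alpha^1,\beta^1)+\cT(\alpha^2,\beta^2).
\end{equation}

The second lemma says that a small part of the mass can always be moved cheaply.

\begin{lemma}\label{lem:small}
For $0<\eta\le1$ let
\[
\omega(\eta):=\sup\Big\{\cT(\alpha,\beta):\ 0\le\alpha\le\rho_0,\ \ 0\le\beta\le\rho_f,\ \ \int\alpha=\int\beta\le\eta\Big\}.
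\]
Then $\omega(1)<\infty$, and $\omega(\eta)\to0$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
Let $\alpha,\beta$ be as above, with common mass $\delta$. Since $\cT(0,0)=0$, we may assume $\delta>0$. The $\sigma$-finite measure $\mathrm S:=\int\mathrm S^x dx$ on $\Omega$ is invariant under the time reversal $t\mapsto1-t$, because $k$ is symmetric. Define
\[
\mathrm P:=\frac{\alpha(X_0)\,\beta(X_1)}{\delta^2\,k_1(X_0,X_1)}\ \mathrm S .
\]
This is a probability measure under which $X_0$ and $X_1$ are independent, with densities $\alpha/\delta$ and $\beta/\delta$. Let $\bnu$ be its curve of marginals.

The $\Delta_H$-diffusion with initial density $\alpha/\delta$ has law $\delta^{-1}\alpha(X_0)\mathrm S$. The density of $\mathrm P$ with respect to this law is $\beta(X_1)/(\delta k_1(X_0,X_1))$. By Proposition~\ref{prop:kernel}, the corresponding relative entropy is at most
\[
H:=\log\frac D\delta+\frac1\delta\int\psi\,(\alpha+\beta)\,dx ,
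\]
where $D\ge1$ is an upper bound for $\rho_0$ and $\rho_f$. The time reversal of $\mathrm P$ is given by the same formula with $\alpha$ and $\beta$ exchanged, so it obeys the same bound.

Apply Lemma~\ref{lem:riesz} to $\mathrm P$ and to its reversal. Call the resulting controls $u^+$ and $\hat u$, and set $u^-(t,x):=-\hat u(1-t,x)$. Then $\frac12\int|u^\pm|^2d\bnu\le H$ and
\[
\int_Q\big(\partial_t\phi\pm\Delta_H\phi+u^\pm\cdot\gH\phi\big)\,d\bnu=0\qquad\text{for all }\phi\in C_c^\infty(Q).
\]
Adding and subtracting these identities gives~\eqref{eq:robust} with
\[
v=\tfrac12(u^++u^-),\qquad w=\zeta+\tfrac12(u^+-u^-),
\]
and $\frac12\int|v|^2d\bnu\le H$. So $(\delta\bnu,v,w)$ is a robust interpolation from $\alpha$ to $\beta$. For every $N>0$ it follows that
\[
\cT(\alpha,\beta)\le\delta H\le\delta\log\frac D\delta+2N\delta+\int_{\{\psi>N\}}\psi\,(\rho_0+\rho_f)\,dx .
\]
By Assumption~\ref{ass:dens}, the last integral is finite and tends to $0$ as $N\to\infty$. Both claims follow.
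\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Since $\cT(\rho_0,\rho_f)\le\omega(1)<\infty$, an $\epsilon$-admissible pair exists. Lemma~\ref{lem:compact}, applied to a minimizing sequence with $\epsilon_n=\epsilon$, produces a minimizer.

Uniqueness is not needed for the convergence argument. We include the standard proof by localization, as in~\cite{Lehec} and~\cite[Section~3]{AEG}. Let $(\bmu,u\bmu)$ be a minimizer. Let $(X,W)$ be given by (F3), on a space with probability $\mathbb P$, and let $\mathrm P$ be the law of $X$. Put
\[
\tau_n:=1\wedge\inf\Big\{t:\int_0^t|u(s,X_s)|^2ds\ge n\Big\},\qquad
W^n_t:=W_t+\frac1{\sqrt\epsilon}\int_0^{t\wedge\tau_n}u(s,X_s)\,ds .
\]
By Girsanov's theorem, $W^n$ is a Brownian motion under an equivalent probability $\mathbb Q_n$, for which still $X_0\sim\mu_0$, and
\[
\epsilon\KL(\mathbb P\|\mathbb Q_n)=\frac12\E_{\mathbb P}\int_0^{\tau_n}|u(s,X_s)|^2ds\le V_\epsilon .
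\]
Let $X^n$ solve the uncontrolled equation driven by $W^n$ and started at $X_0$. Its law under $\mathbb Q_n$ is $\mathrm R^\epsilon$. By pathwise uniqueness $X^n=X$ on $[0,\tau_n]$, and almost surely $\tau_n=1$ for large $n$. So the law of $X^n$ under $\mathbb P$ converges to $\mathrm P$. Relative entropy does not increase under measurable maps and is lower semicontinuous, whence $\epsilon\KL(\mathrm P\|\mathrm R^\epsilon)\le V_\epsilon$.

On the other hand, Lemma~\ref{lem:riesz} gives $V_\epsilon\le\epsilon\KL(\mathrm P'\|\mathrm R^\epsilon)$ for every competitor $\mathrm P'$ in~\eqref{eq:sbp}. Thus $\mathrm P$ solves~\eqref{eq:sbp}, and it is the only solution by strict convexity. This determines $\bmu$. The control $u$ is then the unique element of least norm in the affine subspace of $L^2(\bmu;\R^m)$ defined by~\eqref{eq:FP}.
\end{proof}

\section{From Schr\"odinger Bridge to Optimal Transport}\label{sec:limit}

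We can now prove~\cite[Theorem~4.1]{AEG} under Assumptions~\ref{ass:dens}--\ref{ass:H}.

\begin{theorem}\label{thm:main}
Every sequence $\epsilon_n\downarrow0$ has a subsequence along which $(\bmu^*_{\epsilon_n},\bfm^*_{\epsilon_n})\rightharpoonup(\bmu^*,\bfm^*)$ for some $0$-admissible pair $(\bmu^*,\bfm^*)$. Each limit obtained in this way solves Problem~\eqref{eq:V} with $\epsilon=0$, and
\[
\lim_{\epsilon\downarrow0}\cJ(\bmu^*_\epsilon,\bfm^*_\epsilon)=\cJ(\bmu^*,\bfm^*)=V_0=\mathcal W .
\]
\end{theorem}

In view of Lemma~\ref{lem:small}, what remains is to move most of the mass at nearly optimal cost. We do this by exhaustion, much as one matches two sets of equal measure in ergodic theory.

\begin{proposition}\label{prop:bumps}
Let $r>0$, and let $\alpha,\beta\ge0$ be bounded lower semicontinuous functions with the same finite mass $M$. Suppose that $\dSR(x,y)<r$ whenever $\alpha(x)\beta(y)>0$. Then there are functions $0\le\alpha_n\le\alpha$ and $0\le\beta_n\le\beta$ such that
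\[
\int\alpha_n=\int\beta_n\to0\qquad\text{and}\qquad\cT(\alpha-\alpha_n,\beta-\beta_n)\le\tfrac12r^2M .
\]
\end{proposition}

\begin{proof}
For a bounded control $h$, the flow $\Phi_t$ of $\dot z=g(z)h_t$ consists of smooth diffeomorphisms of $\R^d$. These maps, their inverses and their spatial derivatives are continuous in $(t,x)$. Let $\mathcal F$ be the set of time-one maps $\Phi=\Phi_1$ with $\|h\|_\infty\le r$. We write $\Phi_\#$ for the pushforward of densities, and $\Phi^*f:=(f\circ\Phi)\det D\Phi$ for the inverse operation.

\emph{One bump.} We claim that
\begin{equation}\label{eq:bump}
\cT\big(\chi^2,\Phi_\#(\chi^2)\big)\le\tfrac12r^2\int\chi^2\qquad\text{for all }\chi\in C_c^\infty(\R^d)\text{ and }\Phi\in\mathcal F .
\end{equation}
Indeed, $(\Phi_t)_\#(\chi^2)=\chi_t^2$, where $\chi_t:=\big(\chi/\sqrt{\det D\Phi_t}\big)\circ\Phi_t^{-1}$. The curve $\nu_t:=\chi_t^2dx$ satisfies the first identity in~\eqref{eq:robust} with $v=h$. Integration by parts gives
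\[
\int(\cL\phi)\,\chi_t^2\,dx=-\int\big(\zeta\chi_t^2+\chi_t\gH\chi_t\big)\cdot\gH\phi\,dx .
\]
So the second identity holds with $w:=\zeta+\gH\chi_t/\chi_t$ on $\{\chi_t\ne0\}$ and $w:=0$ elsewhere. The function $\chi_tw$ is bounded and has bounded support in $Q$. Hence $w\in L^2(\bnu;\R^m)$, which proves~\eqref{eq:bump}.

\emph{Overlap.} For Borel functions $0\le\tilde\alpha\le\alpha$ and $0\le\tilde\beta\le\beta$, define
\[
\sigma(\tilde\alpha,\tilde\beta):=\sup_{\Phi\in\mathcal F}\int\min\big(\tilde\alpha,\Phi^*\tilde\beta\big)\,dx .
\]
This quantity is nondecreasing in both arguments, and it is positive when $\tilde\alpha$ and $\tilde\beta$ have positive mass. To see the latter, choose Lebesgue density points $x\in\{\tilde\alpha>0\}$ and $y\in\{\tilde\beta>0\}$ of these two sets. Since $\dSR(x,y)<r$, some $\Phi\in\mathcal F$ sends $x$ to $y$. Diffeomorphisms preserve density points, so $x$ is a density point of both $\{\tilde\alpha>0\}$ and $\{\Phi^*\tilde\beta>0\}$. These sets therefore meet in positive measure.

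\emph{Greedy selection.} Every integrable lower semicontinuous $f\ge0$ satisfies
\[
\int f=\sup\Big\{\int\chi^2:\ \chi\in C_c^\infty(\R^d),\ \chi^2\le f\Big\}.
\]
Indeed, monotone approximation reduces this to $f\in C_c(\R^d)$, and then a sufficiently fine mollification of $(\sqrt f-s)^+$, with $s>0$ small, serves as $\chi$.

Start from $(\alpha_0,\beta_0):=(\alpha,\beta)$. Given lower semicontinuous $\alpha_n,\beta_n\ge0$, we can thus choose $\Psi_n\in\mathcal F$ and a square $f_n$ of a function in $C_c^\infty(\R^d)$ such that
\[
f_n\le\min(\alpha_n,\Psi_n^*\beta_n)\qquad\text{and}\qquad\int f_n\ge\tfrac12\sigma(\alpha_n,\beta_n).
\]
Set $\alpha_{n+1}:=\alpha_n-f_n$ and $\beta_{n+1}:=\beta_n-(\Psi_n)_\#f_n$. These functions are again nonnegative and lower semicontinuous, and they have equal mass. The two sequences decrease to limits $\alpha_\infty,\beta_\infty$ of equal mass. Since $\sum_n\int f_n\le M$,
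\[
\sigma(\alpha_\infty,\beta_\infty)\le\sigma(\alpha_n,\beta_n)\le2\int f_n\longrightarrow0 .
\]
By the overlap property, $\alpha_\infty$ and $\beta_\infty$ have mass zero. Finally, \eqref{eq:subadd} and~\eqref{eq:bump} give $\cT(\alpha-\alpha_n,\beta-\beta_n)\le\frac12r^2\sum_{j<n}\int f_j\le\frac12r^2M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that
\begin{equation}\label{eq:chain}
\cT(\rho_0,\rho_f)\le\mathcal W\le V_0 .
\end{equation}
For the second inequality, let $(\bmu,u\bmu)$ be $0$-admissible and let $X$ be given by (F3). The law of $(X_0,X_1)$ belongs to $\Pi(\mu_0,\mu_f)$, and almost surely $\dSR(X_0,X_1)^2\le\int_0^1|u(t,X_t)|^2dt$. Taking expectations gives $\mathcal W\le\cJ(\bmu,u\bmu)$.

For the first inequality, fix $\gamma\in\Pi(\mu_0,\mu_f)$ and $\eta\in(0,1)$. Choose a closed cube $K$ with $\gamma(K\times K)>1-\eta$. By (F1), we can subdivide $K$ into finitely many cubes, with interiors $A_i$, so that $\dSR^2$ oscillates by at most $\eta$ on each $A_i\times A_j$. Put
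\[
\gamma_{ij}:=\gamma(A_i\times A_j),\qquad r_{ij}:=\Big(2\eta+\inf_{A_i\times A_j}\dSR^2\Big)^{1/2}.
\]
The faces of the cubes are null for $\mu_0$ and $\mu_f$, so $\sum_{i,j}\gamma_{ij}>1-\eta$. When $\gamma_{ij}>0$, the functions
\[
\alpha^{ij}:=\frac{\gamma_{ij}}{\mu_0(A_i)}\,\rho_0\mathbf 1_{A_i},\qquad
\beta^{ij}:=\frac{\gamma_{ij}}{\mu_f(A_j)}\,\rho_f\mathbf 1_{A_j}
\]
satisfy the hypotheses of Proposition~\ref{prop:bumps} with $M=\gamma_{ij}$ and $r=r_{ij}$. Moreover, $\sum\alpha^{ij}\le\rho_0$ and $\sum\beta^{ij}\le\rho_f$.

Apply that proposition to each pair, take $n$ large, and sum using~\eqref{eq:subadd}. This gives $0\le\alpha'\le\rho_0$ and $0\le\beta'\le\rho_f$, of equal mass greater than $1-\eta$, with
\[
\cT(\alpha',\beta')\le\sum_{i,j}\tfrac12r_{ij}^2\gamma_{ij}\le\int\tfrac12\dSR^2\,d\gamma+\eta .
\]
The remainders $\rho_0-\alpha'$ and $\rho_f-\beta'$ have equal mass less than $\eta$. By~\eqref{eq:subadd} again,
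\[
\cT(\rho_0,\rho_f)\le\int\tfrac12\dSR^2\,d\gamma+\eta+\omega(\eta).
\]
Let $\eta\downarrow0$, using Lemma~\ref{lem:small}, and take the infimum over $\gamma$. This proves~\eqref{eq:chain}.

Now let $\epsilon_n\downarrow0$. The values $V_{\epsilon_n}$ are bounded because $\cT(\rho_0,\rho_f)<\infty$. By Lemma~\ref{lem:compact}, a subsequence of $(\bmu^*_{\epsilon_n},\bfm^*_{\epsilon_n})$ converges to a $0$-admissible pair. Consider any convergent subsequence, with limit $(\bmu^*,\bfm^*)$. Along it, the same lemma together with~\eqref{eq:limsup} and~\eqref{eq:chain} gives
\[
V_0\le\cJ(\bmu^*,\bfm^*)\le\liminf_nV_{\epsilon_n}\le\limsup_nV_{\epsilon_n}\le\cT(\rho_0,\rho_f)\le\mathcal W\le V_0 .
\]
Hence $(\bmu^*,\bfm^*)$ is a minimizer, and $V_{\epsilon_n}\to V_0=\mathcal W$ along the subsequence. The sequence $\epsilon_n$ was arbitrary, so $V_\epsilon\to V_0$ as $\epsilon\downarrow0$.
\end{proof}

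\section{Example}\label{sec:example}

Theorem~\ref{thm:main} covers geometries for which the Gaussian bounds of~\cite[Assumption~4]{AEG} are false. On $\R^3$, take
\[
g_1=\sqrt{1+x^2}\,\partial_x,\qquad g_2=\partial_y+x\,\partial_z,\qquad\text{so that}\qquad[g_1,g_2]=\sqrt{1+x^2}\,\partial_z .
\]
Assumptions~\ref{ass:g} and~\ref{ass:H} hold. By (F1), the sub-Riemannian unit ball about the origin contains a cube $[-s,s]^3$. The time-$r$ flow of $g_1$ sends $x$ to $x\cosh r+\sqrt{1+x^2}\sinh r$ and fixes $y$ and $z$. Consequently, the ball of radius $r+1$ has Lebesgue volume at least $8s^3\cosh r$.

The global Gaussian lower bound forces volume doubling, and hence polynomial volume growth~\cite[Section~2]{AEG}, so it fails here. Theorem~\ref{thm:main} nevertheless applies, for instance to the fully supported densities $\rho_i$ proportional to $e^{-a_iq^2}$ with $a_0,a_f>0$.

\end{document}
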